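# The Top of the $\mathcal N$-WL Hierarchy: A Near-Optimal Threshold for Identifying All Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Neighbourhood Weisfeiler-Lehman ($\mathcal N$-WL) hierarchy measures the expressivity of Graph Neural Networks (GNNs) by the order $t$ of the induced subgraphs that each node aggregates. In this work we locate the level at which it identifies all graphs. We prove that $\mathcal N$-WL distinguishes all non-isomorphic connected $n$-vertex graphs once $t\ge n-n/2^{C(\log\log n)^2}$, and that it can fail for $t=n-(1+o(1))\,n/\log_2 n$. The number of vertices that the subgraphs may omit is therefore $n^{1-o(1)}$, but not linear. The positive result is unconditional, whereas its analogue without colour refinement is open even when one vertex is omitted. Its proof combines the vanishing of multihomogeneous polynomials with the structure of permutation groups induced by small graphs.

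## 1 Introduction

Aggregating subgraphs is a standard way to make GNNs more expressive. Wang et al. (2023) organised this idea into the $\mathcal N$-WL hierarchy, in which a node repeatedly collects the coloured $t$-vertex subgraphs within $d$ hops, and studied its strictness in both parameters. On graphs with $n$ vertices the hierarchy must end, and it is easily seen to be complete at $t=n-1$. This leaves a basic question: *how much of a graph must a node see for $\mathcal N$-WL to identify every graph?*

Wang et al. suggest that the top is reached when $t$ and $d$ equal the diameter. We show that graphs of diameter two can require almost all their vertices. The harder task is to show that many vertices can nevertheless always be omitted. Without refinement, this is the setting of the reconstruction conjecture of Kelly (1957). We prove that, with refinement, an almost linear number of vertices can be omitted from every graph.

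The proof rests on three observations. (1) Stable colours determine the sum of the adjacency vectors of the omitted vertices. This forces an indistinguishable pair to have subgraphs with very many embeddings. (2) Such an abundance arises only when the graph has many small components or consists largely of paths, up to complementing edges between large vertex classes. (3) Parallel paths can hide the sign of a permutation, but an $n$-vertex graph can do so only for polylogarithmically many paths at a time.

Table 1: Order needed to identify all connected $n$-vertex graphs.

| Test | Necessary | Sufficient |
|---|---|---|
| $k$-WL | $\Omega(n)$ (Cai et al., 1992) | $O(n)$ |
| Multiset of $t$-vertex subgraphs | $n-o(n)$, infinitely often (Nýdl, 1992) | $n-1$ is conjectured |
| $\mathcal N$-WL (this work) | $n-(1+o(1))\,n/\log n$ | $n-n/2^{O((\log\log n)^2)}$ |

**Contributions.**

- We prove that $\mathcal N$-WL is complete with $n^{1-o(1)}$ vertices omitted (Theorem 3.1).
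- We give a construction showing that this is nearly optimal (Theorem 3.2).
- We derive completeness from a reconstruction theorem for coloured graphs (Theorem 3.4), which also applies to ordinary decks of vertex-transitive graphs (Corollary 3.5).

## 2 Related Work

The multiset of $t$-vertex induced subgraphs of a graph is its *$t$-deck*. Bouritsas et al. (2022) and Cotta et al. (2021) relate the universality of subgraph GNNs to conjectures about decks. Unconditional results concern special classes; see the survey by Kostochka & West (2020). For example, trees are determined after deleting about $n/9$ vertices (Groenland et al., 2021), and cubic graphs after deleting two (Kostochka et al., 2019). Nýdl (1992) showed that no fixed fraction can be deleted in general. Our lower bound is an analogue of his theorem that survives refinement. Like the construction of Ivanov (2026), it uses a gadget that detects the sign of a permutation.

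Several ideas in the upper bound have earlier sources. The halving arguments descend from Müller (1977) and Alon et al. (1989). Degenerating the tangent spaces of a toric variety to coordinate subspaces is a method of Laface et al. (2022). Lemma 4 is in the spirit of the lower bound of Liebeck (1983) for graphs with alternating automorphism group. It uses a theorem of Babai (2016) and the filling formula of Moore (1954) for simplicial groups.

## 3 Completeness of Neighbourhood WL Algorithms

Graphs are finite and simple, and logarithms are binary. All proofs that are not given here are in Appendix A.

### 3.1 A Threshold for Expressivity

The algorithm $\mathcal N(t,d)$-WL starts from a constant colouring. In each round, a node $u$ adds to its colour the multiset of $t$-vertex induced subgraphs of the ball of radius $d$ around $u$. Each subgraph is recorded up to isomorphism, with every vertex labelled by its current colour and its distance from $u$. Two graphs are distinguished if their multisets of stable colours differ.

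Wang et al. (2023) leave the encoding of positions open. Our upper bound is for the encoding just described, and our lower bound covers every coarser one.

Let $t^*(n)$ be the least $t$ for which $\mathcal N(t,n)$-WL distinguishes all non-isomorphic connected $n$-vertex graphs.

**Theorem 3.1.** *There is a constant $C$ such that $t^*(n)\le n-n/2^{C(\log\log n)^2}$ for all large $n$.*

**Theorem 3.2.** *For all large $n$, there are non-isomorphic $n$-vertex graphs of diameter two that $\mathcal N(t,d)$-WL fails to distinguish for every $d$ and every $t\le n-(1+o(1))\,n/\log n$.*

### 3.2 Connections to Graph Reconstruction

Let $G_0,G_1$ be coloured graphs with equally many vertices of each colour. Declare some colours, and their vertices, *erasable*. A *card* is obtained from $G_0$ or $G_1$ by deleting erasable vertices. An *embedding* is a colour-preserving isomorphism onto an induced subgraph.

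**Definition 3.3.** The pair is *balanced* if the number of neighbours of a vertex in each erasable colour depends only on the colour of that vertex. A balanced pair is *$\ell$-close* if every card $F$ missing at least $\ell$ vertices satisfies two conditions:

1. $F$ has equally many embeddings in $G_0$ and $G_1$.
2. Under a uniformly random embedding in either graph, the image of each erasable vertex of $F$ is uniform in its colour class.

**Theorem 3.4.** *There is a constant $C$ such that, for large $n$ and $\ell\le n/2^{C(\log\log n)^2}$, any two $\ell$-close $n$-vertex graphs with all colours erasable are isomorphic.*

This implies Theorem 3.1. Suppose that $\mathcal N(t,n)$-WL does not distinguish two connected graphs, where $t\ge2$, and give them their stable colours. The colour of $u$ determines the coloured $t$-vertex subgraphs rooted at $u$. By double counting, it determines all smaller rooted subgraph counts. Hence the pair is $(n-t)$-close.

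Taking a constant colouring in Theorem 3.4 gives a statement about ordinary decks.

**Corollary 3.5.** *For large $n$ and $n\ge t\ge n-n/2^{C(\log\log n)^2}$, two vertex-transitive $n$-vertex graphs with the same $t$-deck are isomorphic.*

## 4 Conclusions

We have shown that $n-t^*(n)=n^{1-o(1)}$ and $n-t^*(n)=o(n)$. Thus message passing on subgraphs admits an unconditional completeness theorem far beyond the deletion of a bounded number of vertices. At the same time, no architecture bounded by $\mathcal N(cn,d)$-WL with $c<1$ separates all graphs.

## A Proofs of Theorems

Throughout, $n$ is large and
$$\kappa=\lceil\log 4n\rceil,\qquad N=2^\kappa,\qquad K=\kappa^{10}.$$
All graphs have at most $N$ vertices. A set is *colour-closed* if it is a union of colour classes. We use the same name for the corresponding sets in $G_0$ and $G_1$.

### A.1 Proofs for Counting Principles

We use two consequences of Definition 3.3 repeatedly.

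**Local counts.** Let $\psi$ be an isomorphism-invariant function of rooted cards missing at least $\ell$ vertices. For erasable $u$, the sum of $\psi(F,u)$ over such cards containing $u$ depends only on the colour of $u$. Indeed, it is a linear combination of rooted embedding counts.

**Restoring vertices.** Suppose that each erasable vertex has exactly one neighbour in a colour-closed set of non-erasable *hubs*. Given a card $F$, prescribe at each hub a number of its missing neighbours to restore. By balance, all embeddings of $F$ have equally many such extensions. Hence conditions 1 and 2 for $F$ follow from those for the enlarged cards.

**Lemma 1.** A non-empty set of at most $2^h$ binary vectors has a member that is distinguished from all the others by at most $h$ coordinates.

*Proof.* Repeatedly take a non-constant coordinate and keep its less frequent value. □

Let $U$ be a colour-closed set of at least $\ell$ erasable vertices in an $\ell$-close pair. We may identify $G_0-U$ and $G_1-U$ with one graph $X$. The group $\operatorname{Aut}(X)$ acts on the extensions of $X$. A *statistic of order $s$* is a linear combination of functions that count the copies, over $X$, of an extension by at most $s$ vertices.

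**Lemma 2.** Let $y$ be a vector of statistics of order $s$. Suppose that, on the graphs $\gamma G_i$ with $\gamma\in\operatorname{Aut}(X)$, it is binary and takes at most $2^h$ values. If $|U|\ge\ell+hs$, then $y(G_0)=y(\gamma G_1)$ for some $\gamma$.

*Proof.* Otherwise $y(\gamma G_0)$ and $y(\gamma G_1)$ have different distributions for uniform $\gamma$. Apply Lemma 1 to the values whose two probabilities differ. We obtain an event, specified by at most $h$ coordinates, whose two probabilities differ. Its indicator is a statistic of order $hs$. Its probability is therefore a linear combination of embedding counts of cards missing at least $\ell$ vertices, a contradiction. □

### A.2 Proofs for Trace Polynomials

For a homogeneous polynomial $P$ and a vector $z$, let $\delta(z)$ be the degree in $s$ of $P(y+sz)$, where $y$ is indeterminate. Thus $P$ vanishes at $z$ to order $\deg P-\delta(z)$. Write $\deg_BP$ for the total degree of $P$ in a set $B$ of variables.

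Call $P$ *admissible* if its variables $z_a$ are indexed by distinct non-zero real vectors $a$ and the following hold.

- (P1) All monomials $\prod z_a^{x_a}$ of $P$ have the same sum $\sum x_aa$.
- (P2) $\delta(\mathbf 1)<\ell$.
- (P3) Projecting the indices to any $r$ coordinates turns the monomials of $P$ into at most $2N^r$ different multisets.

Non-zero partial derivatives of admissible polynomials are admissible.

Let $F$ be a card of an $\ell$-close pair, missing $\rho$ vertices. Under an embedding of $F$, the *trace* of a missing vertex is the binary vector recording its colour and its neighbours in $F$. The *trace polynomial* is
$$P_F=\sum_{i=0,1}(-1)^i\sum_{f:F\hookrightarrow G_i}\ \prod_{u\notin f(F)}z_{\operatorname{trace}(u)}.$$
It is admissible. Balance gives (P1). A derivative of order at most $\rho-\ell$, evaluated at $\mathbf 1$, compares embedding counts of cards missing at least $\ell$ vertices, which gives (P2). The traces projected to a set $S\subseteq V(F)$ are determined by $i$ and $f|_S$: take the projections of all vertices of $G_i$ and subtract those of $F$. This gives (P3).

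**Lemma 3.** Let $\ell\ge1$, and let $Q\ge2$ be an integer. If a non-zero admissible polynomial of degree $\rho\le N$ has at most $Q^\rho$ monomials, then $\rho<Q^2\kappa^8\ell$.

*Proof.* Suppose otherwise. Put $\sigma=\rho/\kappa^3$ and $L=Q^2\kappa^5$, so that $L\ell\le\sigma$. We first prove two claims for any non-zero admissible $P$.

*Claim 1. If at most $V$ variables outside $B$ occur in $P$, then some non-zero derivative of order at most $\deg_BP+2\sigma$ has at most $2^{2\kappa V/L}$ monomials.*

The function $\delta$ is subadditive, is invariant under non-zero scaling, and has closed sublevel sets. By (P1), it is also invariant under $z_a\mapsto e^{w(a)}z_a$ for every linear functional $w$. Since $w(a)=\lim_{\varepsilon\to0}(e^{\varepsilon w(a)}-1)/\varepsilon$, we obtain
$$\delta\big((e^{w'(a)}w(a))_a\big)\le2\ell\qquad\text{for all linear }w,w'.\tag{1}$$

Choose a linear functional $\phi$ that is injective on the indices. Scan the indices outside $B$ by decreasing $\phi$, and greedily select a basis $B_1$ of their span. For $b\in B_1$, choose a functional $w_b$ with $w_b(b)=1$ that vanishes on all indices scanned before $b$. Given numbers $c_b$, consider the vector
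$$a\longmapsto e^{\theta\phi(a)}\sum_{b\in B_1}c_be^{-\theta\phi(b)}w_b(a).$$
It satisfies (1). As $\theta\to\infty$, its coordinates outside $B$ tend to $c_b$ at each $b\in B_1$ and to zero elsewhere. Resetting its coordinates in $B$ increases $\delta$ by at most $\deg_BP$. So every vector supported on $B\cup B_1$ has $\delta\le\deg_BP+2\ell$. That is,
$$\deg_{B\cup B_1}P\le\deg_BP+2\ell.$$

Repeat this $L$ times to obtain a set $B'$. The remaining indices have rank $r\le V/L$. Differentiate by the $B'$-part of a monomial of maximum $B'$-degree. The result is non-zero and has no variable in $B'$. Some $r$ coordinates separate its indices, so (P3) bounds its number of monomials by $2N^r$, or by $1$ if $r=0$. This proves the claim.

*Claim 2. If $P$ has at most $2^h$ monomials, where $h\ge1$, and every variable in $B$ has degree less than $J$, then $\deg_BP\le2\ell+6Jh$.*

Multiplying the coefficients of $P$ by a polynomial of degree $e$ in the exponents increases $\delta(\mathbf1)$ by at most $e$, since this operation is a polynomial in the operators $z_a\partial_a$.

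Let $x^*$ be a monomial of maximum $B$-degree $D$. Call $x$ *bad* if its $B$-degree is less than $D/2$. For bad $x$, the indices $a\in B$ with $x_a<x_a^*$ carry more than half the $B$-degree of $x^*$. Hence one index satisfies $x_a<x^*_a$ for at least half the bad monomials. The multiplier $\binom{x_a}{x_a^*}$ removes these and keeps $x^*$. After at most $h+1$ such steps, none is bad.

Next, while some exponent in $B$ is non-constant, keep only its least frequent value, using a multiplier of degree less than $J$. This takes at most $h$ steps. The result is non-zero and divisible by a monomial of degree at least $D/2$, so it has $\delta(\mathbf1)\ge D/2$. Thus $D/2\le\ell+(2h+1)J$, proving the claim.

We now differentiate the given polynomial. While some variable occurs in less than a $Q^{-2}$ fraction of the monomials, differentiate by it. This takes at most $\rho/2$ steps and leaves at most $Q^2\rho$ variables. Claim 1 with $B=\varnothing$ then leaves $2^h$ monomials with $h\le\sigma$.

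While $h\ge1$, perform the following round. Put $J=\lfloor\sigma/h\rfloor$. Whenever a variable has exponent at least $J$ in some, but at most half, of the monomials, differentiate by it $J$ times. The total order is at most $\sigma$. Afterwards, at most $2\rho/J\le4h\kappa^3$ variables have degree at least $J$. Let $B$ consist of the others. Claim 2 gives $\deg_BP\le8\sigma$, and Claim 1 replaces $h$ by at most $8h\kappa^4/L\le h/2$.

Each round uses order at most $11\sigma$, and there are at most $\kappa+1$ rounds. We end with a single monomial of degree at least $\rho/3>\ell$, contradicting (P2). □

### A.3 Proofs for Symmetries of Small Graphs

We use three known facts.

- (F1) For large $q$ and $r\le q/4$, a subgroup of $\operatorname{Alt}(q)$ of index less than $\binom qr$ stabilises a set $T$ with $|T|<r$ and contains $\operatorname{Alt}([q]\setminus T)$ (Dixon & Mortimer, 1996, Theorem 5.2A).
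- (F2) Suppose that a permutation group of degree at most $N$ maps onto $\operatorname{Alt}(q)$, with $q>\max\{8,2+\log N\}$. Call a point *unaffected* if its stabiliser maps onto $\operatorname{Alt}(q)$. Then the pointwise stabiliser of all unaffected points also maps onto $\operatorname{Alt}(q)$ (Babai, 2016, Theorem 1.3.1).
- (F3) A primitive group of degree $q$ that does not contain $\operatorname{Alt}(q)$ has order less than $4^q$ (Praeger & Saxl, 1980).

We also note that if the images of two normal subgroups contain $\operatorname{Alt}(q)$, with $q\ge5$, then so does the image of their intersection. This follows by taking commutators.

**Lemma 4.** In a coloured graph $X$, let $A_1,\dots,A_q$ be disjoint *blocks* of size at most $\kappa$, with $q\ge K$, and let $Y$ be a set of other vertices. Suppose that the automorphisms that fix $Y$ pointwise and permute the blocks induce at least $\operatorname{Alt}(q)$. Then, among their restrictions to $\bigcup A_i$, those supported on at most two blocks generate a full wreath product $\Pi\wr\operatorname{Sym}(q)$.

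*Proof.* Let $\Delta$ consist of those automorphisms that induce even permutations, and let $\varphi:\Delta\to\operatorname{Alt}(q)$ be this action. Applying (F1) to $\varphi(\Delta_x)$ gives each vertex $x$ a unique *support* $T(x)\subseteq[q]$ of size at most $\kappa$. Supports are equivariant. Points of $Y$ have empty support. Points of $A_i$ have support $\{i\}$, because $\operatorname{Alt}(q-1)$ has no proper subgroup of index at most $\kappa$.

**Local automorphisms.** For a five-element set $C\subseteq[q]$, let $\Delta_C$ consist of the elements of $\varphi^{-1}(\operatorname{Alt}(C))$ that fix every vertex whose support avoids $C$. Then $\Delta_C$ maps onto $\operatorname{Alt}(C)$. To see this, take a support $T$ avoiding $C$ and apply (F2) to $\varphi^{-1}(\operatorname{Alt}([q]\setminus T))$. It follows that the normal subgroup of $\varphi^{-1}(\operatorname{Alt}(C))$ fixing all vertices of support $T$ maps onto $\operatorname{Alt}(C)$. Now intersect over $T$.

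**Cutting an automorphism.** Let $g\in\Delta$ be trivial on the blocks outside a five-element set $B$, and let $A\subseteq B$ be $\varphi(g)$-invariant. We construct an automorphism that agrees with $g$ on the blocks in $A$, and fixes $Y$ and all other blocks pointwise.

For $T\subseteq[q]\setminus A$, let $X_T$ be the set of vertices with support in $A\cup T$. Place a token on each index in $T$. A *plan* moves each token once, in some order. The move of token $j$ consists of a five-element set $C\ni j$ and an element $h\in\Delta_C$. The set $C$ must avoid $A$ and the current positions of all other tokens. The new position $\varphi(h)j$ must lie outside $B$. Deleting the move of $j$ from a plan $p$ gives a plan $d_jp$ for $T\setminus\{j\}$.

Let $c_p$ be the composite of the moves, and put $g_p=c_p^{-1}gc_p$. This automorphism preserves $X_T$. It agrees with $g_{d_jp}$ on $X_{T\setminus\{j\}}$, because the move of $j$ fixes the current image of that set pointwise.

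For $|T|\le2\kappa$, we construct words $w_T$ in the free group on plans for $T$ such that
$$d_jw_T=w_{T\setminus\{j\}}.$$
The word $w_\varnothing$ is the generator given by the empty plan. Assume $B=[5]$ and put $I_r=[5(r+1)^2]$. Plans in $w_T$ will use only indices in $T\cup I_{|T|}$.

Let $|T|=r$. For each $j\in T$, reserve four private indices in $I_r\setminus(I_{r-1}\cup T)$. Choose a move on these and $j$ that takes $j$ to a private index. Let $e_j$ insert this move at the start of a plan. Begin with $w=1$ and, for each $j\in T$ in turn, replace $w$ by
$$w\cdot e_j\big((d_jw)^{-1}w_{T\setminus\{j\}}\big).$$
All resulting plans are valid, since no other move uses the private indices of $j$. We have $d_je_j=\mathrm{id}$ and $d_ie_j=e_jd_i$ for $i\ne j$. Each replacement therefore establishes the identity for $j$ and preserves the earlier ones.

Substituting $g_p$ for $p$ turns the words $w_T$ into automorphisms whose restrictions to the sets $X_T$ are compatible. Any two vertices lie in one such $X_T$, so the restrictions define an automorphism of $X$. It equals $g$ on $X_\varnothing$. It is trivial on $A_j$ for $j\notin A$, since $g_p$ is trivial there for every plan $p$ for $\{j\}$.

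**The wreath product.** Cutting a local automorphism that induces a double transposition gives an element $s_j$ supported on $A_1\cup A_j$ and exchanging these blocks. Cut $s_j^2$ down to $A_1$, and multiply $s_j$ by the inverse of the result. This makes $s_j$ an involution on the blocks. These involutions identify all blocks with $A_1$ and generate $\operatorname{Sym}(q)$. Finally, cutting splits any element that is supported on two blocks and preserves both into elements supported on one block. □

**Lemma 5.** Let $\Omega,Z$ be disjoint colour-closed sets in $X$, and let $\Gamma$ be the group induced by $\operatorname{Aut}(X)$ on $\Omega\cup Z$. Then $\Omega$ splits $\Gamma$-invariantly into a set $\Omega_0$ and blocks of size at most $\kappa$, grouped into families of at least $K$ blocks, with the following properties.

1. $\Gamma$ has a normal subgroup $\Lambda$ that fixes $\Omega_0\cup Z$ pointwise and is a direct product of full wreath products, one on each family.
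2. The pointwise stabiliser $\Gamma_0$ of $(\Omega\setminus\Omega_0)\cup Z$ has order at most $K^{3|\Omega_0|}$.
3. $\log[\Gamma:\Lambda\Gamma_0]\le\kappa|Z|+2\kappa^2|\Omega|/K$.

*Proof.* In each orbit in $\Omega$ of size greater than $\kappa$, take a maximal chain of invariant partitions. Two consecutive partitions give *nodes* of size greater than $\kappa$ and their *children* of size at most $\kappa$. The stabiliser of a node acts primitively on its children. Let $\Gamma_1\trianglelefteq\Gamma$ fix every node and every point of $Z$.

Call a node $v$ *giant* if it has $q_v\ge K$ children and $\Gamma_1$ induces at least $\operatorname{Alt}(q_v)$ on them. By (F3), $\Gamma_1$ induces at most $(K\kappa)^{|v|}$ permutations on any other node. For giant $v$, let $H_v$ be the smallest normal subgroup of $\Gamma_1$ inducing at least $\operatorname{Alt}(q_v)$. It is perfect.

Suppose that $H_v$ moves a point of a giant node $v'$. By minimality, the pointwise stabiliser of $v'$ in $H_v$ is trivial on the children of $v$. So is the kernel of $H_v$ on the children of $v'$, because subgroups of powers of $\operatorname{Sym}(\kappa)$ have no composition factor $\operatorname{Alt}(q_v)$. Thus the two actions on children are alternating and have the same kernel. Consequently $H_v=H_{v'}$, and the children of $v$ and $v'$ are matched by having equal stabilisers in $H_v$.

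Call $H_v$ *good* if its support lies in giant nodes and has size at most $\kappa q_v$. Unions of matched children then form a family of blocks. These families are disjoint and are permuted by $\Gamma$. Apply Lemma 4 to each family, with $Y$ the rest of $\Omega\cup Z$. This gives property 1.

For property 2, pass to the subgroup of $\Gamma_0\cap\Gamma_1$ fixing all points outside giant nodes. Its index in $\Gamma_0$ is at most $(2K\kappa)^{|\Omega_0|}$. For each non-good $H_v$ supported in giant nodes, also fix the children of one such $v$. These supports are disjoint and have size greater than $\kappa q_v$, so the additional index is at most $2^{|\Omega_0|}$. The resulting normal subgroup of $\Gamma_1$ contains no $H_v$. It therefore fixes all children, and has order at most $\kappa^{|\Omega_0|}$.

For property 3, fixing $Z$ and every family costs index at most $N^{|Z|+|\Omega|/K}$. Modulo $\Lambda$, a remaining element fixes every block. Its commutator with a transposition of blocks is supported on two blocks and so lies in $\Lambda$. Modulo $\Lambda$, the element therefore acts identically on all blocks of a family. This leaves at most $\kappa!$ choices per family. □

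### A.4 Proofs for Linked Pairs

A balanced pair is *linked* if its $m\ge1$ erasable vertices, called *links*, satisfy the following. Each link is adjacent to exactly two *ports* and one *hub*, and to nothing else. Each port is adjacent to exactly one link. Ports and hubs form disjoint colour-closed sets of non-erasable vertices, and there are at most $m/K$ hubs.

**Lemma 6.** The graphs of an $\ell$-close linked pair with $\ell/m\le\kappa^{-1000}$ are isomorphic.

*Proof.* Consider a non-isomorphic such pair under the weaker assumption $\ell/m\le e^{10}\kappa^{-1000}$. We construct another with no more vertices, at most half as many links, and ratio at most $(1+10/\kappa)\ell/m$. This cannot be repeated $\kappa$ times, so the lemma follows.

If $\ell\le1$, an embedding of a card missing one link extends to an isomorphism by balance. Hence $\ell>1$ and $m\ge\kappa^{999}$.

Identify the non-erasable parts with a graph $X$. Apply Lemma 5 to its ports $\Omega$ and hubs $Z$. Regard the links of $G_i$ as a set $M_i$ of coloured triples. Then $M_0\notin\Gamma M_1$. With $h=m/\kappa^7$, we have $2[\Gamma:\Lambda\Gamma_0]\le2^h$.

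View $M_i$ as the edge set of a multigraph whose vertices are the blocks and the points of $\Omega_0$. The *type* of a component is its $\Lambda$-orbit. Since $\Lambda$ is a product of full wreath products, maps between components can be combined. Thus
$$\text{no }\gamma M_1\text{ has the same multiset of component types as }M_0.\tag{2}$$

Call a port *serial* if its block has size two, and an *end* if its block has size one. Let $s$ be the number of non-serial ports.

**Step 1: $s<m/\kappa^2$.** Suppose otherwise. Call a component *light* if it avoids $\Omega_0$ and has between $1$ and $\kappa$ non-serial ports.

First suppose that light components of $M_0$ contain at least $s/2$ non-serial ports. There are then at least $m/(2\kappa^3)$ light components. Let $U$ consist of the links in components that avoid $\Omega_0$ and have at most $4\kappa^3$ links. Then $|U|\ge m/(4\kappa^3)$.

By local counts, $U$ is colour-closed, and the colour of a link in $U$ determines the multiplicity of its component's type. Dividing the count of each type by this multiplicity gives binary statistics of order $4\kappa^3$. Their values on $\gamma M_i$ depend only on $i$ and the coset $\gamma\Lambda\Gamma_0$. Lemma 2 now contradicts (2).

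So non-light components contain at least $s/2$ non-serial ports. Root each such component that has a non-serial port: at a point of $\Omega_0$ if possible, and otherwise at a block of size at least three. At most $s/\kappa$ roots are of the second kind. Choose spanning trees. Let $R$ consist of the non-tree edges and the edges at non-root vertices of degree one.

A component with $n_1$ vertices of degree one, and with degrees $d_j\ge3$, contributes at least $n_1/2+\sum_j(d_j-2)/2$ edges to $R$. Hence $|R|\ge s/12$. No link in $R$ has two ends, and by local counts neither does any link of the same colour.

In the trace polynomial of $G_0-R$, replace each end in a trace by its family. The result is admissible, by the same verification as before. It is non-zero, since $\Lambda$ permutes the ends in each family freely and $M_0\notin\Gamma M_1$.

The monomial of an embedding $\gamma$ into $G_i$ is determined by $i$, the coset $\gamma\Lambda$, and the images of the non-end ports in the rooted components. Given the coset, each root of the second kind has at most $N$ images. The retained tree edges then determine the images successively, apart from at most $j!\le\kappa^j$ choices in each block of size $j\ge3$. The number of monomials is therefore at most
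$$2^hK^{3s}(2\kappa)^s\le K^{48|R|}.$$
This contradicts Lemma 3.

Call two links *neighbours* if they share a block of size two. The links form *chains*, which are paths or cycles, and there are $s/2$ paths. The colour of a link determines the multiset of its neighbours' colours. Hence adjacency between distinct colours defines a graph of maximum degree two. Call a component of this graph *short* if it has at most $\kappa$ colours, and *long* otherwise.

If a short component involves a non-serial port, all its links are fewer than $\kappa$ steps from the end of a chain. There are at most $\kappa s<m/\kappa$ such links. Call the links in the other short components *periodic*. They lie on cycles.

**Step 2: fewer than $m/\kappa$ links are periodic.** When traversing a link, record its colour, its hub, and the $\Lambda$-orbits of its entry and exit ports. Its *$j$-word* consists of the $2j+1$ records centred at it, up to reversal. By local counts, for $j\le\kappa^2+1$ the multiplicity $\mu_j(c)$ of this word depends only on the link's colour $c$.

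The number $\mu_{j+1}(c)$ divides $\mu_j(c)$. Each short component therefore has some $j\le\kappa^2$ with $\mu_{j+1}(c)=\mu_j(c)$ for all its colours. So each $j$-word has a unique extension to a $(j+1)$-word, up to reversal. When the preceding record is known, the next one is then determined, even if the $j$-word is symmetric. Thus the set of $(\kappa^2+1)$-words determines the infinite continuation of each of them.

The colour also determines the length of the cycle. For lengths at most $m-\ell$, this is a local count. A longer cycle is unique, and consists of all links with the remaining periodic colours.

Suppose that at least $m/\kappa$ links are periodic. Apply Lemma 2 to them, with the counts of $(\kappa^2+1)$-words divided by their multiplicities. Some $\gamma M_1$ then has the same non-periodic links and the same word counts as $M_0$. This contradicts (2).

In each long component, pair consecutive colours of degree two, leaving at most three colours unpaired. Colours of degree two in one component have equal class sizes, and the others are no larger. Hence at most $4m/\kappa$ links are unpaired.

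The paired links form ordered *couples* $(e,e')$, each sharing a *middle block*. The *label* of a couple consists of its two hubs and the $\Lambda$-orbit of the port of $e$ in the middle block. The colour of $e$ determines the multiplicity of this label. Call the couple *rare* if the multiplicity is less than $K$.

**Step 3: fewer than $m/\kappa$ couples are rare.** Otherwise, choose at least $m/(3\kappa)$ pairwise non-neighbouring rare couples as *anchors*. Delete one link between consecutive anchors on each chain, cyclically on cycles. The deleted set $R$ has size at least $m/(4\kappa)$.

Given $i$ and $\gamma\Lambda$, an anchor has fewer than $K$ possible images. At most $2|R|$ anchors determine the images of all ports of $R$. The trace polynomial of $G_0-R$ thus has at most $2^hK^{3s+2|R|}\le K^{6|R|}$ monomials. It is non-zero, since links are non-adjacent and a common monomial would give an isomorphism. This contradicts Lemma 3.

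**Step 4: contraction.** Let $m'$ be the number of non-rare couples. By the preceding steps, $2m'\ge(1-8/\kappa)m$. Make all other links non-erasable. Embed in $G_1$ a card of $G_0$ that retains one couple per label, and use this embedding to identify the non-erasable parts. Both graphs now have the same labels with the same multiplicities.

For each label, add a new hub. Join it to the ports of the label's orbit and, through two vertices of two new colours, to the label's old hubs. Call the resulting non-erasable graph $X'$, and colour it by its automorphism orbits. Replace each couple by one link of the colour of $e$, adjacent to the two outer ports and the new hub of its label. This gives a linked pair with $m'$ links and no more vertices.

Let $\Sigma\le\operatorname{Aut}(X')$ consist of the elements that act on the old ports and hubs only by permuting middle blocks within families. All such permutations occur, by Lemma 5. An isomorphism of the new graphs can therefore be corrected by $\Sigma$ to one of the old graphs. So the new graphs are non-isomorphic.

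Let $F'$ be a new card in which every label occurs on a link, and let $F$ be the corresponding old card. Every embedding of $F$ preserves the set of labels, and so embeds $F'$. Conversely, the embeddings of $F'$ form cosets of $\Sigma$. In each coset, the same proportion place the middle blocks correctly and embed $F$. Conditions 1 and 2 thus pass from $F$ to $F'$.

For a general card, restore one link for each absent label. This restores at most a $1/K$ fraction of the missing links. The new pair is therefore $\ell'$-close with $\ell'=\ell/(2-2/K)$, and $\ell'/m'\le(1+10/\kappa)\ell/m$. □

### A.5 Proofs for Hidden Sparse Structure

In this subsection and the next, $G_0,G_1$ are as in Theorem 3.4. We may assume that $\ell$ is a positive integer and that $\ell\le n/\kappa^{1001}$.

A *sunflower* consists of $K$ vertices of one colour and a *kernel* $\tau\subseteq V(G_i)$ with the following property. The *petals* $(N(a)\mathbin\triangle\tau)\setminus\{a\}$ of its members $a$ are pairwise disjoint and have a common size at most $\kappa$. Here $N(a)$ is the neighbourhood of $a$.

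A vertex $a$ is *deep* if it lies in a sunflower and all sunflowers through it with the least petal size have the same kernel $\tau(a)$. Its *class* consists of the deep vertices with its colour and kernel.

**Lemma 7.** The colour of a vertex determines whether it is deep and, if so, the multiset of colours in its petal. Every class has at least $K$ members. For deep $a,b$, we have $b\in\tau(a)$ if and only if $a\in\tau(b)$.

*Proof.* Given at most two sunflowers through $a$, delete $\ell$ vertices outside their members and petals, all adjacent to $a$ or all non-adjacent to $a$. Embed the card so that $a$ goes to any prescribed vertex of its colour. By balance, the image of each member is correspondingly adjacent to all or none of the missing vertices. So the sunflowers transfer with their petals, and distinct kernels remain distinct. This proves the first statement. All members of a least-petal sunflower through a deep vertex thus belong to its class.

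For the last statement, take such sunflowers through $a$ and $b$. Choose members $a'$ and $b'$ of them so that each of $ab'$, $a'b'$ and $a'b$ is a pair of distinct vertices, neither in the other's petal. Then
$$a\in\tau(b)\iff a\sim b'\iff a'\sim b'\iff a'\sim b\iff b\in\tau(a).\qquad\square$$

Consequently, the petal relation is symmetric on deep vertices, and each $\tau(a)$ is a union of classes and non-deep vertices.

Let $U$ be a colour-closed set of at least $n/\kappa$ deep vertices whose petals consist of deep vertices. Form $G_i^*$ as follows. Replace the edges incident to $U$ by petal edges. For each class in $U$, add a hub adjacent to its members, and a companion adjacent to the hub. Join the companion to the kernel's vertices outside $U$ and to the companions of the other classes in the kernel. The new colours record the role of the vertex, the colour of the class, and whether the class lies in its own kernel. Then $G_i^*$ determines $G_i$.

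**Lemma 8.** With $U$ erasable, the pair $G_0^*,G_1^*$ is $2\ell$-close.

*Proof.* Delete vertices of $U$ from one of the original graphs, retaining at least $5\kappa$ members of each class. Let $f$ be an embedding of this card.

Suppose that $f(a),f(b)\in U$ lie in one class. Then $a$ and $b$ have the same non-deep neighbours, and at most $2\kappa$ other retained vertices distinguish them. So $\tau(a)\mathbin\triangle\tau(b)$ contains neither a non-deep vertex nor a class. Hence $a$ and $b$ lie in one class.

Such embeddings exist in both directions, so the graphs have equally many classes in $U$, and $f$ induces a bijection between classes. It also preserves kernels: a vertex belongs to $\tau(a)$ exactly when it is adjacent to most of any $5\kappa$ or more members of the class. Thus embeddings of this card correspond exactly to embeddings of its starred version.

The colour of $a\in U$ determines its class size. If at least $2\ell$ vertices of $U$ lie outside its class, retain the whole class and send $a$ to any vertex of its colour. That vertex has a class at least as large. Otherwise, delete only $\ell$ vertices. Every vertex of this colour then has a class larger than $|U|/2$, so the colour forms one class in each graph.

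The starred pair is therefore balanced. For a card missing at least $2\ell$ vertices, restoring each class to at least $5\kappa$ members restores at most half the missing vertices. This completes the proof. □

**Lemma 9.** We have $G_0\cong G_1$ if either of the following holds in $G_0$.

(a) At least $n/\kappa$ vertices lie in sets of at most $\kappa$ deep vertices that are closed under taking petals.

(b) At least $n/2$ deep vertices have petals consisting of exactly two deep vertices.

*Proof.* For (a), let $U$ consist of the deep vertices from which only deep vertices are reachable through petals. It is colour-closed by Lemma 7. In the starred pair, consider the components of $U$ with at most $\kappa$ vertices. By local counts, their union is colour-closed, and colours determine the multiplicities of their isomorphism types over the hubs. The normalised type counts are binary statistics of order $\kappa$ with at most $2N^{n/K}$ values. Lemma 2 gives an isomorphism.

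For (b), let $U$ be the set described. In $G_i^*$, subdivide each petal edge once next to each of its endpoints in $U$. Make the new vertices ports, coloured by the ordered pair of endpoint colours. This gives a linked pair with at most $4n$ vertices. By balance, each embedding of a card extends to the ports in a positive number of ways that depends only on the card. The pair is thus $2\ell$-close, and Lemma 6 applies. □

### A.6 Proof for the Upper Bound (Theorem 3.4)

*Proof.* Suppose that $G_0\not\cong G_1$.

**Exceptional edges.** Random sampling gives a set $S\subseteq V(G_0)$ of size at most $n/\kappa^2$ that distinguishes any two vertices whose neighbourhoods differ in more than $\kappa^4$ places. Partition the other vertices into *cells* by their colours and neighbourhoods in $S$. While some vertex has at least $\kappa^2$ neighbours and $\kappa^2$ non-neighbours in one cell, add it to $S$. The resulting splits form a laminar family, so there are at most $n/\kappa^2$ additions.

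Call a cell *large* if it has at least $\kappa^{20}$ vertices. Each vertex has a majority adjacency to each large cell, with fewer than $\kappa^2$ exceptions. This majority is constant on cells, by the choice of $S$. Counting edges shows that it is symmetric between large cells.

Let $E$ be the graph of these exceptional pairs. Let $E^+$ be $E$ together with a clique on the vertices outside large cells. Call a vertex *plain* if it lies in a large cell and has $E$-degree two.

Call $a$ *thin* if it belongs to a set of $K$ vertices of a large cell that have a common $E$-degree at most $\kappa$ and pairwise $E$-distance at least three. This set is a sunflower. Its petals are the $E$-neighbourhoods, and its kernel $\tau$ is given by the majority adjacencies.

A thin vertex $a$ whose $E$-neighbours are all thin is deep, with these neighbours as its petal. To see this, take any sunflower through $a$, with kernel $\tau'$, and let $w$ be $a$ or an $E$-neighbour of $a$. Each member's neighbourhood differs from that of $a$ in at most $2\kappa+2$ places. So it has the same majority adjacency to the cell of $w$. As $w$ has $E$-degree at most $\kappa$, the kernels $\tau'$ and $\tau$ agree at $w$. The new petal of $a$ is therefore the disjoint union of its $E$-neighbourhood and $\tau\mathbin\triangle\tau'$, as required.

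**Two excluded cases.** Consider the following possibilities.

- (a) $E^+$ has at least $4n/\kappa$ components. Call a vertex *tame* if its component has at most $\kappa$ vertices, all in large cells. There are at least $3n/\kappa-1$ such components.
- (b) Fewer than $n/100$ vertices are non-plain, and the plain vertices induce fewer than $n/50$ components of $E$. Call a vertex *tame* if it and both its $E$-neighbours are plain.

In either case, a tame vertex has at most $\kappa$ vertices within $E$-distance two. It is therefore thin if its cell contains $\kappa K$ tame vertices of its $E$-degree. There are at most $n/\kappa^{20}$ large cells, so all but $n/\kappa^7$ tame vertices are thin.

In case (a), at least $n/\kappa$ small components consist of thin vertices. In case (b), at least $n/2$ plain vertices have only thin vertices within distance two. Lemma 9 excludes both cases.

**A card with few automorphisms.** The graph $E^+$ now has a maximal spanning forest with $\Omega(n)$ leaves. If at least $n/100$ vertices are non-plain, all but at most three of them have $E^+$-degree different from two. We then use Bankevich & Karpov (2011, Theorem 1): a connected graph with at least two vertices, $s$ of which have degree different from two, has a spanning tree with at least $(s-2)/4+2$ leaves.

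Otherwise, extend spanning paths of the at least $n/50$ plain components to a maximal forest. Fewer than $n/100$ of these paths are attached at both ends. Each of the others supplies a leaf or an isolated vertex.

From the leaves, discard $S$ and one leaf per component. There are fewer than $4n/\kappa$ components, so the remaining set $R$ has size $\Omega(n)$.

Put $F_0=G_0-R$. Fixing $S$, then the retained vertices of small cells, then one vertex per component, costs index at most $\kappa^{O(n)}$ in $\operatorname{Aut}(F_0)$. The remaining automorphisms preserve the cells and $E$. Along the forest, each further vertex has at most $\kappa^2$ images. Thus
$$|\operatorname{Aut}(F_0)|\le\kappa^{O(n)}.$$
Moreover, at most $\kappa^{20}$ vertices of $R$ have any given trace on $F_0$. The trace determines the cell and, in a large cell, exceptional adjacency to a retained neighbour in the forest.

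**A non-zero trace polynomial.** Let $\mathcal X$ consist of the graphs on the coloured set $V(G_0)$ that are isomorphic to $G_0$ or $G_1$ and agree with $G_0$ on all pairs not inside $R$. Any card $F$ has at most $2^n|\operatorname{Aut}(F)|$ embeddings in $G_i$. The bounds above therefore give $|\mathcal X|\le\kappa^{O(n)}$.

By Lemma 1, some $X\in\mathcal X$ is determined within $\mathcal X$ by $O(n\log\kappa)$ pairs. By Turán's theorem, some $Y\subseteq R$ of size $\rho=\Omega(n/\log\kappa)$ contains none of these pairs. Put $F=X-Y$.

Any embedding of $F$ with the same trace monomial as $X$ gives a member of $\mathcal X$ that can differ from $X$ only inside $Y$. This member must be $X$. Only one of $G_0,G_1$ contributes to that monomial, so $P_F\ne0$.

Stabilising the set $V(F_0)$ and using the bound on equal traces gives
$$|\operatorname{Aut}(F)|\le2^n|\operatorname{Aut}(F_0)|\,\kappa^{20n}.$$
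Hence $P_F$ has at most $\kappa^{O(n)}\le Q^\rho$ monomials, where $\log Q=O((\log\kappa)^2)$. Lemma 3 now yields
$$\ell>\frac{\rho}{Q^2\kappa^8}\ge\frac{n}{2^{O((\log\log n)^2)}}.$$
This is a contradiction for a sufficiently large absolute constant $C$. □

### A.7 Proof for the Lower Bound (Theorem 3.2)

*Proof.* Put $q=\lfloor\log n-4\log\log n\rfloor$. We build a gadget with ports $1,\dots,q$. Its *signed sets* are the basis vectors $e_i$ and the non-zero exterior products $\pm e_{i_1}\wedge\dots\wedge e_{i_j}$ for $2\le j\le q$. Join $e_i$ to port $i$. For each signed set $\omega$ and each index $i$ not in it, add a junction adjacent to $\omega$, to $\omega\wedge e_i$, and to port $i$. A permutation of the ports extends uniquely to an automorphism preserving roles and levels. It acts on the two top-level vertices by its sign.

Take a left and a right copy, and identify their top-level vertices. Encode the side, role and level of each vertex by attaching a distinct positive number, at most $O(q)$, of leaves. So far there are $O(q^22^q)=O(n/\log^2n)$ vertices.

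For $\pi\in\operatorname{Sym}(q)$, join left port $i$ to right port $\pi(i)$ by a path with $s$ internal vertices. Add fewer than $q$ isolated vertices, and finally one vertex adjacent to all others. Choose $s$ so that the resulting graph $G_\pi$ has $n$ vertices. Then $s=(1+o(1))\,n/\log n$, and $G_\pi\cong G_{\pi'}$ exactly when $\pi$ and $\pi'$ have the same sign.

Let $\chi$ colour gadget vertices by side, role and level, leaves by their parents' colours, and path vertices by position. Give the padding vertices and the universal vertex two further colours. The classes of $\chi$ are the automorphism orbits of every $G_\pi$.

Let $F$ be a coloured graph with fewer than $(q-1)s$ vertices, and let $f:F\to G_\pi$ be a homomorphism. Call a component of the path-coloured part of $F$ a *segment*. A path is *traversed* if a segment mapped into it has neighbours mapped to both its ports. Such a segment has at least $s$ vertices, so at least two paths are not traversed.

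Let $i<j$ be the first two. Exchange between them the segments attached to their right ports, and replace $\pi$ by $\pi\circ(i\,j)$. This is a sign-reversing involution on pairs $(\pi,f)$. Hence $F$ has equally many homomorphisms to the even and the odd graph. By inclusion–exclusion, the same holds for embeddings.

Since colour classes are orbits, the rooted embedding counts agree too. Distances are determined by adjacency, as the diameter is two. By induction on the rounds, for $t\le(q-1)s-2$ the $\mathcal N(t,d)$-WL colouring is the same function of $\chi$ in both graphs. Finally, $(q-1)s-2=n-(1+o(1))\,n/\log n$. □

## B Limitations and Future Work

Our bounds place $n/(n-t^*(n))$ between $(1-o(1))\log n$ and $(\log n)^{O(\log\log n)}$, and we do not determine its exact order. The superpolylogarithmic loss arises only in passing from $R$ to $Y$ in Appendix A.6. The constants are large, and the upper bound relies on the classification of finite simple groups through (F2). The proof needs balance and rooted subgraph counts, so it does not settle Kelly's conjecture for uncoloured decks.
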